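\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\rest}[2]{#1\!\!\restriction_{#2}}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rc}{\mathbb{R}_{\mathrm{c}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TD}{\mathfrak{D}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\begin{center}
{\Large \textbf{\boldmath Fixed Point Theorems on Partial Randomness\\
for Computable Analytic Equations\\[1mm]
in $\Theta(T)$ and Its Derivatives}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki defined a function $\Theta(T)$ from the compressible strings of an optimal prefix-free machine. He proved that if $T\in(0,1)$ and $\Theta(T)$ is computable, then the first $n$ bits of $T$ have program-size complexity between $Tn-O(1)$ and $Tn+o(n)$, so that $T$ is a fixed point on partial randomness.
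We weaken the hypothesis and sharpen the conclusion. Suppose that $T\in(0,1)$ satisfies $f(T,\Theta(T),\dots,\Theta^{(k)}(T))=0$, where $f$ is computable and analytic and $f(T,\cdot)$ is not identically zero. Then the complexity is $Tn+jT\log_2 n+O(1)$, where $j$ is the least order of such an equation for $T$.
We also treat systems of computable analytic equations in several unknowns $T_1,\dots,T_m\in(0,1)$ and the reals $\Theta^{(j)}(T_i)$. Every isolated solution with no computable coordinate has a coordinate which is a fixed point.
Both results rest on an independence theorem of Schanuel type. It implies that, for distinct $T_1,\dots,T_m\in(0,1)$, the reals $T_i$ and $\Theta^{(j)}(T_i)$ with $j\le k$ have transcendence degree at least $m(k+1)$ over the computable reals.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic information theory, Chaitin $\Omega$ number, partial randomness, fixed point, program-size complexity, algebraic independence
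\end{quotation}

\section{Introduction}

In algorithmic information theory (AIT), the randomness of a real $\alpha$ is measured by the program-size complexity $H(\rest{\alpha}{n})$ of its first $n$ bits. The limit of $H(\rest{\alpha}{n})/n$, when it exists, is the \textit{compression rate} of $\alpha$. Chaitin's halting probability $\Omega$ has rate $1$ \cite{C75}. Tadaki \cite{T02} deformed $\Omega$ into a function $Z(T)$ of a parameter $T$, later called the \textit{temperature}, whose value has rate $T$ at every computable $T\in(0,1]$. He then found \cite{T08} that if $T\in(0,1)$ and the value $Z(T)$ is computable, it is $T$ itself that has rate $T$.

In \cite{T10} Tadaki replaced the halting inputs of an optimal prefix-free machine $V$ by the strings which $V$ compresses, and studied
\[
  \Theta(T)=\sum_{H_V(w)<\abs{w}}2^{-\abs{w}/T}.
\]
His \textit{fixed point theorem on partial randomness} for this function says that if $T\in(0,1)$ and $\Theta(T)$ is computable, then
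\[
  Tn-O(1)\le H(\rest{T}{n})\le Tn+o(n).
\]
The proof gives the upper bound $Tn+O(\log n)$.

The values $\Theta(1)$ were investigated further by Merkle and Teutsch \cite{MT12}. As for fixed points, the closest work that we know is Tadaki's paper \cite{T12}. There the same conclusion is drawn from the computability of the free energy, the energy, or the entropy associated with $Z$. For the last two, the proof gives the lower bound $Tn+T\log_2n-O(1)$. The general criteria of \cite{T12} require a monotone function, and their upper bound is again $Tn+o(n)$. All these fixed point theorems concern one temperature at which one monotone quantity takes a computable value.

In this paper we show that the form of the equation is immaterial. Let $T\in(0,1)$ satisfy
\[
  f\bigl(T,\Theta(T),\Theta'(T),\dots,\Theta^{(k)}(T)\bigr)=0,
\]
where $f$ is computable and analytic near this point and $f(T,\cdot)$ is not identically zero. We assume no monotonicity, and we do not assume that the root is simple. We prove (Theorem~\ref{main1}) that
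\[
  H(\rest{T}{n})=Tn+jT\log_2 n+O(1),
\]
where $j\le k$ is the least order of such an equation for $T$. Thus the leading term of the complexity is determined by $T$, and the second term records the order of the equation. The hypothesis of \cite{T10} is the case $f(t,y_0)=y_0-\alpha$ with $\alpha$ computable, in which $j=0$.

We next extend the fixed point theorem to several temperatures (Theorem~\ref{main2}). Let $(T_1,\dots,T_m)\in(0,1)^m$ be an isolated solution of a system of computable analytic equations in the reals $T_i$ and $\Theta^{(j)}(T_i)$, and suppose that no $T_i$ is computable. Then the compression rate maps the set $\{T_1,\dots,T_m\}$ into itself, and the least value that it takes there is a fixed point. The complexity of each $T_i$ is again determined up to $O(1)$.

The main difficulty is that, in a general equation, the errors in the approximations to $\Theta$ and its derivatives might cancel. We exclude this by an independence theorem (Theorem~\ref{schanuel}). It implies that, for all distinct $T_1,\dots,T_m\in(0,1)$, computable or not,
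\begin{equation}\label{trdeg}
  \operatorname{trdeg}_{\Rc}\Rc\bigl(T_i,\,\Theta^{(j)}(T_i):1\le i\le m,\ 0\le j\le k\bigr)\ \ge\ m(k+1),
\end{equation}
where $\Rc$ is the field of computable reals. These theorems hold for every optimal prefix-free machine $V$, and they remain true with $Z$ in place of $\Theta$.

Several ideas are borrowed. The comparison of approximation errors with those of $\Omega$ is due to Barmpalias and Lewis-Pye \cite{BL17}, and Miller \cite{M17} turned it into a derivation. Closure properties of classes of effectively approximable reals were studied by Raichev \cite{R05}. The description of analytic dependence by implicit functions and differentials follows Wilkie \cite{W08} and Kirby \cite{K10}. Inequalities of the shape \eqref{trdeg}, over $\Q$, occur in Zilber's theory of generic functions \cite{Z02}, and were proved by Wilkie for Liouville functions \cite{W05}. In our setting the independence comes from the optimality of $V$. We prove the versions of these tools that we need.

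Section~\ref{prelim} fixes notation and recalls Tadaki's theorem. Section~\ref{tails} relates the tails of the series $\Theta$ to program-size complexity. Section~\ref{germs} introduces classes of analytic germs and their differentials. We prove the independence theorem in Section~\ref{indep}, and the fixed point theorems in Section~\ref{fixed}.

\section{Preliminaries}\label{prelim}

We write $\N=\{0,1,2,\dots\}$, and $\log$ denotes the logarithm to base two. Natural numbers and their tuples are identified with finite binary strings in a fixed effective way. The length of a string $w$ is $\abs{w}$. For $\alpha\in\R$, the string $\rest{\alpha}{n}$ consists of the first $n$ bits of $\alpha-\lfloor\alpha\rfloor$, in the expansion with infinitely many zeros. A real is \textit{left-computable} (\textit{right-computable}) if it is the limit of a computable sequence of rationals lying below (above) it.

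A \textit{box} is a product of nondegenerate compact intervals with rational endpoints. A real function $f$ is \textit{computable analytic at} $a\in\R^N$ if there are a box $B$ with $a$ in its interior and a total recursive function $\varphi\colon\N\times(B\cap\Q^N)\to\Q$ such that $f$ is analytic on a neighborhood of $B$ and $\abs{\varphi(s,x)-f(x)}\le2^{-s}$ for all $s$ and $x$. Polynomials over $\Rc$ are examples, as are $\exp$ and $\log$ on their domains. We allow $N=0$, in which case $f$ is simply a computable real.

\subsection{Algorithmic Information Theory}

A \textit{prefix-free machine} $C$ is a partial recursive function on strings such that no element of $\Dom C$ is a proper prefix of another. We put $H_C(w)=\min\{\abs{p}:C(p)=w\}$. A prefix-free machine $U$ is \textit{optimal} if $H_U(w)\le H_C(w)+O(1)$ for every prefix-free machine $C$. We fix such a $U$ and write $H=H_U$.

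We use two standard facts \cite{C75,C87}. First, for every partial recursive $\Psi$,
\begin{equation}\label{Psi}
  H(\Psi(w))\le H(w)+O(1)\qquad(w\in\Dom\Psi).
\end{equation}
This remains true if $\Psi$ also receives a bounded number of bits of advice. Second, by the Kraft--Chaitin theorem, if $S\subset\N^2$ is recursively enumerable (r.e.) and $\sum_{(L,N)\in S}2^{-L}<\infty$, then
\begin{equation}\label{KC}
  H(L,N)\le L+O(1)\qquad((L,N)\in S).
\end{equation}

\subsection{Partial Randomness}

\begin{definition}[Tadaki \cite{T02,T08}]
Let $T\in(0,1)$. A real $\alpha$ is \textit{weakly Chaitin $T$-random} if $H(\rest{\alpha}{n})\ge Tn-O(1)$, and \textit{$T$-compressible} if $H(\rest{\alpha}{n})\le Tn+o(n)$. If $\alpha=T$ has both properties, then $T$ is a \textit{fixed point on partial randomness}.\qed
\end{definition}

From now on $V$ is an arbitrary optimal prefix-free machine. A string $w$ is \textit{compressible} if $H_V(w)<\abs{w}$. The compressible strings form an infinite r.e.~set. Let $w_1,w_2,\dots$ be a recursive enumeration of this set without repetitions, and put $\ell_r=\abs{w_r}\ge1$. Then
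\[
  \Theta(t)=\sum_{r=1}^\infty2^{-\ell_r/t}.
\]
Since $\ell_r\ge H_V(w_r)+1$, Kraft's inequality gives $\sum_r2^{-\ell_r}\le1/2$. Hence the series converges uniformly on the complex domain $\operatorname{Re}(1/t)>1$. In particular $\Theta$ is analytic on $(0,1)$, and the series may be differentiated term by term, with uniform convergence on compact subintervals.

\begin{theorem}[Tadaki \cite{T10}]\label{tadaki}
If $T\in(0,1)$ and $\Theta(T)$ is computable, then $T$ is a fixed point on partial randomness.\qed
\end{theorem}

\section{Tails of $\Theta$ and Program-Size Complexity}\label{tails}

For $t\in(0,1)$ and $j,s\in\N$ we define
\begin{align*}
  P_s(t)&=\sum_{r\le s}2^{-\ell_r/t},&
  \delta_j(t,s)&=\Theta^{(j)}(t)-P_s^{(j)}(t),\\
  \mu(s)&=\min_{r>s}\ell_r,&
  R_j(t,s)&=\sum_{r>s}\ell_r^{\,j}\,2^{-\ell_r/t}.
\end{align*}
We also put $\Delta(t,s)=\delta_0(t,s)=R_0(t,s)$ and $\eta_s=2^{-s-\ell_{s+1}^2}$. The sequence $\{\eta_s\}$ is a computable sequence of positive rationals.

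\begin{lemma}\label{asym}
Let $\tau\in(0,1)$ and $j\in\N$. The following hold as $s\to\infty$.
\begin{enumerate}
\item $\delta_j(\tau,s)\sim(\tau^{-2}\ln2)^jR_j(\tau,s)$ and $R_j(\tau,s)=o(R_{j+1}(\tau,s))$.
\item $R_j(\tau,s)=O(\Delta(\tau,s)^{2/3})$.
\item $\sup_{t\in I}\abs{\delta_j(t,s)}=o(\Delta(\tau,s))$ for every compact interval $I\subset(0,\tau)$.
\item $\eta_s=o(\Delta(\tau,s))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $j$th derivative of $2^{-\ell/t}$ with respect to $t$ is $2^{-\ell/t}$ times a polynomial in $\ell$ and $1/t$. This polynomial has degree $j$ in $\ell$, with leading coefficient $(t^{-2}\ln2)^j$. Since $\mu(s)\to\infty$, we obtain (i). H\"older's inequality gives $R_j(\tau,s)\le\Delta(\tau,s)^{2/3}R_{3j}(\tau,0)^{1/3}$, which proves (ii). For (iii), let $b=\max I$. There is a constant $C$ such that, for all $t\in I$,
\[
  \abs{\delta_j(t,s)}\le CR_j(b,s)\le C\,\Delta(\tau,s)\sup_{\ell\ge\mu(s)}\ell^j2^{-\ell(1/b-1/\tau)},
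\]
and the supremum tends to $0$. Finally, (iv) follows from $\Delta(\tau,s)\ge2^{-\ell_{s+1}/\tau}$.\qed
\end{proof}

The next lemma is a version, for compressible strings, of Chaitin's estimate of the complexity of long running times \cite{C87}.

\begin{lemma}\label{stage}
$\mu(s)\le H(s)+O(1)$.
\end{lemma}

\begin{proof}
Let $C$ be the prefix-free machine which, on input $0^e1p$ with $U(p)=s$, outputs the first string $w$ of length $\abs{p}+2e$ outside $\{w_1,\dots,w_s\}$. Such a string exists, because fewer than $2^n$ strings of length $n$ are compressible. By the optimality of $V$, there is a constant $c\in\N$ such that $H_V(w)\le\abs{p}+e+1+c$ for all these inputs. Take $e=c+2$, and take $p$ with $\abs{p}=H(s)$. Then $w$ is compressible, so $w=w_r$ for some $r>s$. Hence $\mu(s)\le H(s)+2c+4$.\qed
\end{proof}

We now convert rates of approximation into complexity bounds. Part (i) below follows the lower bound arguments of \cite{T10,T12}. For computable $\tau$ and $k=0$, upper bounds of the kind in (ii) are due to Calude, Hay, and Stephan \cite{CHS11} and to Tadaki (see \cite[Section~2.2]{T10}).

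\begin{theorem}\label{complexity}
Let $\tau\in(0,1)$ and $k\in\N$, and let $\{z_s\}$ be a computable sequence of rationals converging to a real $z$.
\begin{enumerate}
\item If there is $c>0$ such that $\abs{z-z_s}\ge cR_k(\tau,s)$ for all large $s$, then
$H(\rest{z}{n})\ge\tau n+k\tau\log n-O(1)$.
\item If $z-z_s=O(R_k(\tau,s))$, and some computable sequence $\{t_s\}$ of rationals satisfies $\tau-t_s=O(\Delta(\tau,s)^{2/3})$, then
$H(\rest{z}{n})\le\tau n+k\tau\log n+O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that the inequality holds for $s\ge s_0$. From $\rest{z}{n}$ we can find $s\ge s_0$ with $\abs{z_s-\lfloor z\rfloor-0.(\rest{z}{n})}<2^{1-n}$. For $\mu=\mu(s)$ we then have
\[
  \mu^k2^{-\mu/\tau}\le R_k(\tau,s)\le 3c^{-1}2^{-n},
\]
and so $\mu\ge\tau n+k\tau\log\mu-O(1)$. As $\mu\ge1$, this first gives $\log\mu\ge\log n-O(1)$, and then $\mu\ge\tau n+k\tau\log n-O(1)$. On the other hand, Lemma~\ref{stage} and \eqref{Psi} give $\mu\le H(s)+O(1)\le H(\rest{z}{n})+O(1)$.

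(ii) Fix a rational $q$ with $1<q<1/\tau$. For each integer $L\ge1$ put
\[
  M_L=\sum_{r=1}^\infty\min\{1,2^{q(L-\ell_r)}\}.
\]
Exchanging the order of summation, we get
\[
  \sum_{L}2^{-L}M_L=\sum_r2^{-\ell_r}\sum_L\min\{2^{\ell_r-L},2^{(q-1)(L-\ell_r)}\}<\infty,
\]
since the inner sum is bounded by two geometric series independent of $r$. The set $\{(L,N)\in\N^2:L\ge1,\ N<M_L\}$ is r.e.~and has at most $M_L+1$ elements with first coordinate $L$. By \eqref{KC}, the number $N_L=\lceil M_L\rceil-1$ therefore satisfies $H(L,N_L)\le L+O(1)$.

From $(L,N_L)$ we can find $\sigma=\sigma(L)$ such that the first $\sigma$ terms of $M_L$ have sum greater than $N_L$. The remaining terms have sum less than $1$. Hence $\ell_r>L$ for all $r>\sigma$, and $\sum_{r>\sigma}2^{q(L-\ell_r)}<1$. For $\ell>L$ we have
\[
  \ell^k2^{-\ell/\tau}\le L^k2^{-L/\tau}(1+\ell-L)^k2^{-(\ell-L)/\tau}\le CL^k2^{-L/\tau}2^{q(L-\ell)},
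\]
where $C$ depends only on $k$, $q$, and $\tau$. Consequently
\begin{equation}\label{goodstage}
  \Delta(\tau,\sigma)\le R_k(\tau,\sigma)\le CL^k2^{-L/\tau}.
\end{equation}

Given a large $n$, let $L=\lceil\tau n+k\tau\log n\rceil$. By \eqref{goodstage} we have $z-z_\sigma=O(2^{-n})$ and $\tau-t_\sigma=O(1/L)$. Since $\log L=\log n+O(1)$, it follows that
\[
  n=L/t_\sigma-k\lfloor\log L\rfloor+O(1)
  \quad\text{and}\quad
  \lfloor2^nz\rfloor=\lfloor2^nz_\sigma\rfloor+O(1).
\]
Thus $(L,N_L)$ and a bounded number of further bits suffice to compute first $n$ and then $\rest{z}{n}$. By \eqref{Psi}, $H(\rest{z}{n})\le L+O(1)$.\qed
\end{proof}

\begin{corollary}\label{nocancel}
Let $\tau\in(0,1)$ and $c_0,\dots,c_k\in\R$. If a computable sequence $\{z_s\}$ of rationals satisfies $z_s=\sum_{j\le k}c_j\delta_j(\tau,s)+o(\Delta(\tau,s))$, then $c_0=\dots=c_k=0$.
\end{corollary}

\begin{proof}
Otherwise we may assume that $c_k\ne0$. By Lemma~\ref{asym}~(i), $z_s/R_k(\tau,s)$ tends to a nonzero limit. Theorem~\ref{complexity}~(i) with $z=0$ then gives $H(0^n)\ge\tau n-O(1)$, whereas $H(0^n)=O(\log n)$.\qed
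\end{proof}

\section{Approximable Germs and Their Differentials}\label{germs}

By Lemma~\ref{asym}~(iii), the function $\Theta$ can be approximated below $\tau$ with an error that is negligible in comparison with $\Delta(\tau,s)$. When we work at the temperature $\tau$, we shall therefore treat this part of $\Theta$ as a known function. The following definition makes this precise.

\begin{definition}
A \textit{scale} is a sequence $\varepsilon=\{\varepsilon_s\}$ of positive reals tending to $0$ such that some computable sequence of positive rationals is $o(\varepsilon_s)$. A function $g$ on a box $B\subset\R^N$ is \textit{$\varepsilon$-approximable} if some total recursive function $\varphi\colon\N\times(B\cap\Q^N)\to\Q$ satisfies $\sup_x\abs{\varphi(s,x)-g(x)}=o(\varepsilon_s)$.

The class $\A(\varepsilon)$ consists of the germs of functions $f$ at points $a\in\R^N$, $N\ge0$, with the following property. There is a box $B$ with $a$ in its interior such that $f$ is analytic on a neighborhood of $B$, and $f$ and each of its partial derivatives of every order are $\varepsilon$-approximable on $B$. We call $B$ a \textit{box of $f$}.\qed
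\end{definition}

No uniformity in the order of the derivative is required. We put
\[
  \A_0=\A(\{2^{-s}\})\qquad\text{and}\qquad\A_\tau=\A(\{\Delta(\tau,s)\})\quad(0<\tau<1).
\]
The sequence $\{\Delta(\tau,s)\}$ is a scale by Lemma~\ref{asym}~(iv). The class $\A_0$ consists exactly of the computable analytic germs. Indeed, the derivatives of a computable analytic function can be computed from one-sided difference quotients, since the second derivatives are bounded on the box. It follows that $\A_0\subset\A(\varepsilon)$ for every scale $\varepsilon$. Moreover, for $0<t<\tau<1$,
\begin{equation}\label{below}
  \A_t\subset\A_\tau,\quad\text{and the germ of each $\Theta^{(j)}$ at $t$ belongs to $\A_\tau$.}
\end{equation}
The first assertion follows from $\Delta(t,s)\le\Delta(\tau,s)$. For the second, compute the derivatives of $P_s$ within $\eta_s$ and apply Lemma~\ref{asym}~(iii) and (iv).

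In the rest of this section $\A=\A(\varepsilon)$ for an arbitrary scale $\varepsilon$.

\begin{lemma}\label{closure}
The class $\A$ is closed under partial differentiation and composition. If $f(x,y)\in\A$ is a germ at $(a,b)\in\R^N\times\R$ with $f(a,b)=0$ and $\frac{\partial f}{\partial y}(a,b)\ne0$, then the germ $h$ defined by $h(a)=b$ and $f(x,h(x))=0$ belongs to $\A$.
\end{lemma}

\begin{proof}
Closure under differentiation is part of the definition. Sums and products of bounded approximable functions are approximable. So is the reciprocal of an approximable function bounded away from $0$. Suppose that $g$ maps a box into a box $B$ and has approximable components, and that $F$ is Lipschitz and approximable on $B$. Then $F\circ g$ is approximable: approximate $g(x)$, move the result to the nearest point of $B$, and approximate $F$ there. Together with the chain rule, this proves closure under composition.

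The germ $h$ is analytic by the implicit function theorem. Choose a box $B\times I$ of $f$ on which $\abs{\partial f/\partial y}\ge c>0$, with $h$ analytic near $B$ and $h(B)\subset I$. Let $\varphi$ approximate $f$. Given $s$ and a rational point $x\in B$, choose $y$ minimizing $\abs{\varphi(s,x,y)}$ on a computable finite rational grid in $I$ of mesh $o(\varepsilon_s)$. Comparison with a grid point nearest to $h(x)$ shows that $f(x,y)=o(\varepsilon_s)$ uniformly in $x$. Hence $\abs{y-h(x)}\le\abs{f(x,y)}/c=o(\varepsilon_s)$, and $h$ is approximable. Each derivative of $h$ is a polynomial over $\Q$ in $1/(\partial f/\partial y)$ and derivatives of $f$, evaluated at $(x,h(x))$. It is therefore approximable on $B$ as well.\qed
\end{proof}

A \textit{relation} of a tuple $a\in\R^N$ is a germ $f\in\A$ at $a$ with $f(a)=0$. We call $a$ \textit{$\A$-independent} if its only relation is the zero germ, and \textit{$\A$-dependent} otherwise. The empty tuple is independent. An $\A_0$-independent tuple is algebraically independent over $\Rc$.

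\begin{lemma}\label{graph}
If $u$ is an $\A$-independent tuple, $v\in\R$, and $(u,v)$ is $\A$-dependent, then $v=h(u)$ for a unique germ $h\in\A$ at $u$.
\end{lemma}

\begin{proof}
Let $g$ be a nonzero relation of $(u,v)$, with box $B\times I$. Assume that $g(u,\cdot)$ vanishes on $I$. For each rational $y\in I$, the germ of $g(\cdot,y)$ is then a relation of $u$. It is thus zero, and by analyticity $g(\cdot,y)$ vanishes on $B$. By continuity $g$ vanishes on $B\times I$, a contradiction.

Hence $v$ is a zero of $g(u,\cdot)$ of some finite order $p\ge1$. Applying Lemma~\ref{closure} to $\partial^{p-1}g/\partial y^{p-1}$, we obtain $h$. The difference of two such germs is a relation of $u$, and so $h$ is unique.\qed
\end{proof}

\begin{definition}
Take the real vector space having one basis element $[z]$ for each $z\in\R$. We define $D(\A)$ as its quotient by the span of the vectors
\begin{equation}\label{chain}
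  [f(a)]-\sum_{i=1}^N\frac{\partial f}{\partial x_i}(a)\,[a_i],
\end{equation}
where $f\in\A$ is a germ at $a\in\R^N$. The class of $[z]$ is written $dz$. For a tuple $a$, we write $W(a)$ for the span of $da_1,\dots,da_N$.\qed
\end{definition}

\begin{theorem}\label{diff}
Let $a\in\R^N$ and $z\in\R$.
\begin{enumerate}
\item The tuple $a$ is $\A$-independent if and only if $da_1,\dots,da_N$ are linearly independent in $D(\A)$.
\item $dz\in W(a)$ if and only if $z=h(a)$ for some germ $h\in\A$ at $a$.
\item Let $\nu=N-\dim W(a)$. Then $a$ has relations $F_1,\dots,F_\nu$ with linearly independent gradients at $a$ such that every relation of $a$ vanishes, near $a$, on the common zero set of $F_1,\dots,F_\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be independent, and suppose that $\sum c_i\,du_i=0$. Then $\sum c_i[u_i]$ is a linear combination of finitely many vectors \eqref{chain}. Let $E$ be a finite set containing the entries of $u$ and all the arguments and values occurring in these vectors. Extend $u$ to a maximal independent tuple $u'$ of elements of $E$. Its entries are distinct, by independence. By Lemma~\ref{graph}, each $v\in E$ equals $h_v(u')$ for a unique germ $h_v\in\A$.

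Consider the linear map $[v]\mapsto\nabla h_v(u')$ on the span of $\{[v]:v\in E\}$. If one of our finitely many vectors comes from $v=f(v_1,\dots,v_p)$, then uniqueness gives $h_v=f(h_{v_1},\dots,h_{v_p})$, and the map annihilates this vector by the chain rule. The map sends the $[u_i]$ to distinct standard basis vectors. Hence all $c_i$ are $0$. This proves the forward direction of (i).

Now let $u$ be a maximal independent subtuple of $a$. After reordering, Lemma~\ref{graph} gives $a=(u,h_1(u),\dots,h_e(u))$ with $h_p\in\A$. Thus the $du_i$ form a basis of $W(a)$, and $e=\nu$. If $a$ is dependent then $\nu>0$, which completes (i).

If $dz\in W(a)=W(u)$, then $(u,z)$ is dependent by (i), and Lemma~\ref{graph} applies. The converse in (ii) holds by definition.

For (iii), write the variables as $(x,y_1,\dots,y_\nu)$ and put $F_p=y_p-h_p(x)$. If $f$ is a relation of $a$, then $f(x,h_1(x),\dots,h_\nu(x))$ is a relation of $u$, and is therefore zero.\qed
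\end{proof}

We abbreviate $D(\A_\tau)$ to $D_\tau$ for $0\le\tau<1$. By (ii) for the empty tuple, $dz=0$ in $D_0$ if and only if $z$ is computable.

\section{Independence of the Values and Derivatives of $\Theta$}\label{indep}

For $t\in(0,1)$ and $k\in\N$ we put
\[
  J_k(t)=\bigl(t,\Theta(t),\dots,\Theta^{(k)}(t)\bigr),\qquad
  J_{k,s}(t)=\bigl(t,P_s(t),\dots,P_s^{(k)}(t)\bigr).
\]
In each space $D(\A)$ we define
\[
  \omega_j(t)=d\bigl(\Theta^{(j)}(t)\bigr)-\Theta^{(j+1)}(t)\,dt.
\]
Here $d$ is applied to real numbers, and $\Theta^{(j+1)}(t)$ is a scalar. So $W(J_k(t))$ is spanned by $dt,\omega_0(t),\dots,\omega_k(t)$.

We first work at a single temperature $\tau\in(0,1)$. Until the end of the proof of Theorem~\ref{onetemp}, relations and differentials refer to $\A_\tau$, and we write $\omega_j$, $\delta_j$, and $\Delta$ for $\omega_j(\tau)$, $\delta_j(\tau,s)$, and $\Delta(\tau,s)$.

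Let $h(t,y_0,\dots,y_k)\in\A_\tau$ be a germ at $J_k(\tau)$. We put $\hat h=h\circ J_k$. We write $\partial_jh$ for the value of $\partial h/\partial y_j$ at $J_k(\tau)$, with $\partial_jh=0$ for $j>k$. By \eqref{chain},
\begin{equation}\label{dh}
  d\bigl(\hat h(\tau)\bigr)=\sum_j(\partial_jh)\,\omega_j+\hat h'(\tau)\,d\tau.
\end{equation}
If $h\in\A_0$, this also holds in $D_0$. The total derivative
\[
  \TD h=\frac{\partial h}{\partial t}+\sum_{j\le k}y_{j+1}\frac{\partial h}{\partial y_j}
\]
is a germ in $\A_\tau$ at $J_{k+1}(\tau)$, and $(\TD h)\circ J_{k+1}=\hat h'$.

The next lemma shows that approximation errors obey the same rule as \eqref{dh}, with $\delta_j$ in the place of $\omega_j$.

\begin{lemma}\label{expand}
Let $h\in\A_\tau$ be a germ at $J_k(\tau)$.
\begin{enumerate}
\item For all large $s$ and all rationals $t$ in a fixed neighborhood of $\tau$, one can compute from $(s,t)$ a rational which differs from $h(J_{k,s}(t))$ by $o(\Delta)$, uniformly in $t$.
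\item If $\tau-t_s=O(\Delta^{2/3})$, then
\[
  \hat h(\tau)-h(J_{k,s}(t_s))=\sum_j(\partial_jh)\,\delta_j+\hat h'(\tau)(\tau-t_s)+o(\Delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $B$ be a box of $h$. By uniform convergence, $J_{k,s}(t)\in B$ for large $s$ and $t$ near $\tau$. Compute a rational point of $B$ within $\eta_s$ of $J_{k,s}(t)$, and apply the $s$th approximation of $h$. The error is $O(\eta_s)+o(\Delta)=o(\Delta)$.

(ii) The functions $P_s^{(j+2)}$ are bounded near $\tau$ uniformly in $s$, and each $\delta_j$ is $O(\Delta^{2/3})$ by Lemma~\ref{asym}. Taylor's formula therefore gives
\begin{align*}
  \Theta^{(j)}(\tau)-P_s^{(j)}(t_s)
  &=\delta_j+\bigl(\Theta^{(j+1)}(\tau)-\delta_{j+1}\bigr)(\tau-t_s)+O\bigl((\tau-t_s)^2\bigr)\\
  &=\delta_j+\Theta^{(j+1)}(\tau)(\tau-t_s)+O(\Delta^{4/3}).
\end{align*}
In particular $J_k(\tau)-J_{k,s}(t_s)=O(\Delta^{2/3})$. Now expand $h$ to first order at $J_k(\tau)$. The remainder is again $O(\Delta^{4/3})$.\qed
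\end{proof}

\begin{lemma}\label{root}
Suppose that $J_k(\tau)$ is $\A_\tau$-dependent for some $k$. Then there are $K\in\N$, reals $b_0,\dots,b_K$, and a computable sequence $\{t_s\}$ of rationals such that
\begin{equation}\label{dtau}
  d\tau=\sum_{j\le K}b_j\omega_j\qquad\text{and}\qquad\tau-t_s=\sum_{j\le K}b_j\delta_j+o(\Delta).
\end{equation}
\end{lemma}

\begin{proof}
By Theorem~\ref{diff}, $J_k(\tau)$ has a relation $f$ with nonzero gradient. We claim that $\hat f$ does not vanish identically near $\tau$. If all $\partial_jf$ are $0$, then $\hat f'(\tau)=\frac{\partial f}{\partial t}(J_k(\tau))\ne0$. So suppose that some $\partial_jf$ is nonzero, and assume that $\hat f$ vanishes near $\tau$. Choose a rational $q\in(\tau,1)$ so close to $\tau$ that $\hat f$ vanishes near $q$, the point $J_k(q)$ is interior to a box of $f$, and some $\partial f/\partial y_j$ is nonzero at $J_k(q)$. By \eqref{below}, the germ of $f$ at $J_k(q)$ lies in $\A_q$. Lemma~\ref{expand}, applied at the temperature $q$ with $t_s=q$, yields a computable sequence of rationals of the form
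\[
  \sum_{j\le k}\frac{\partial f}{\partial y_j}(J_k(q))\,\delta_j(q,s)+o(\Delta(q,s)).
\]
This contradicts Corollary~\ref{nocancel}, and the claim follows.

Thus $\tau$ is a zero of $\hat f$ of some finite order $p$. Replace $f$ by $\TD^{p-1}f$, and put $K=k+p-1$. Now $f$ is a relation of $J_K(\tau)$ with $\hat f'(\tau)\ne0$. Put $b_j=-\partial_jf/\hat f'(\tau)$. Since $d0=0$, the first equation in \eqref{dtau} follows from \eqref{dh}.

Let $G_s=f\circ J_{K,s}$. Near $\tau$, the functions $G_s$ and $G_s'$ converge uniformly to $\hat f$ and $\hat f'$. Choose a small compact interval $I$, with rational endpoints and with $\tau$ in its interior, on which $\abs{G_s'}$ lies between two positive constants for all large $s$. Since $\hat f(\tau)=0$, we have $G_s(\tau)=O(\Delta^{2/3})$. Hence $G_s$ has a zero in $I$ for all large $s$.

For these $s$, take a computable finite rational grid in $I$ of mesh at most $\eta_s$. Let $t_s$ be the first grid point at which the approximation to $G_s$ from Lemma~\ref{expand}~(i) has least absolute value. Define the finitely many remaining $t_s$ arbitrarily. Comparison with a grid point nearest to the zero of $G_s$ shows that $G_s(t_s)=o(\Delta)$. By the mean value theorem,
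\[
  \tau-t_s=O\bigl(\abs{G_s(\tau)-G_s(t_s)}\bigr)=O(\Delta^{2/3}).
\]
Lemma~\ref{expand}~(ii) now gives $\sum_j(\partial_jf)\delta_j+\hat f'(\tau)(\tau-t_s)=o(\Delta)$, which is the second equation in \eqref{dtau}.\qed
\end{proof}

\begin{theorem}\label{onetemp}
Let $\tau\in(0,1)$.
\begin{enumerate}
\item The vectors $\omega_0(\tau),\omega_1(\tau),\dots$ are linearly independent in $D_\tau$.
\item Suppose that $z\in\R$ satisfies $dz=\sum_{j\le k}c_j\omega_j(\tau)$ in $D_\tau$, with $c_k\ne0$. Then
\[
  H(\rest{z}{n})=\tau n+k\tau\log n+O(1).
\]
The real $z$ is left-computable if $c_k>0$, and right-computable if $c_k<0$. Moreover, $\tau$ is $\tau$-compressible.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Case 1: every tuple $J_k(\tau)$ is $\A_\tau$-independent.}
By Theorem~\ref{diff}~(i), the vectors $d\tau,\omega_0,\omega_1,\dots$ are linearly independent, which gives (i). We show that the hypothesis of (ii) cannot hold in this case. If it did, Theorem~\ref{diff}~(ii) would give $z=\hat h(\tau)$ for a germ $h\in\A_\tau$ at $J_k(\tau)$. Comparing coefficients in \eqref{dh}, we would get $\partial_kh=c_k$ and $\hat h'(\tau)=0$. Then $\TD h$ would be a relation of $J_{k+1}(\tau)$ with $\partial_{k+1}(\TD h)=c_k\ne0$, contrary to independence.

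\textit{Case 2: some tuple $J_k(\tau)$ is $\A_\tau$-dependent.}
Take $K$, $b_j$, and $t_s$ from Lemma~\ref{root}, and put $b_j=0$ for $j>K$. By Lemma~\ref{asym}, $\tau-t_s=O(R_K(\tau,s))=O(\Delta^{2/3})$. For any $e\in\N$ and any germ $h\in\A_\tau$ at $J_e(\tau)$, put
\[
  \gamma_j(h)=\partial_jh+\hat h'(\tau)\,b_j.
\]
Substituting \eqref{dtau} into \eqref{dh} and into Lemma~\ref{expand}, we obtain a computable sequence $\{z_s\}$ of rationals such that
\begin{equation}\label{parallel}
  d\bigl(\hat h(\tau)\bigr)=\sum_j\gamma_j(h)\,\omega_j
  \quad\text{and}\quad
  \hat h(\tau)-z_s=\sum_j\gamma_j(h)\,\delta_j+o(\Delta).
\end{equation}

Let $e\ge K$, and let $h$ be a relation of $J_e(\tau)$. By Corollary~\ref{nocancel}, all $\gamma_j(h)$ vanish. Hence the gradient of $h$ at $J_e(\tau)$ equals
\[
  \hat h'(\tau)\,\Bigl(1+\sum_{j\le e}b_j\Theta^{(j+1)}(\tau),\,-b_0,\,\dots,\,-b_e\Bigr).
\]
So the gradients of all relations of $J_e(\tau)$ lie on one line. This tuple has $e+2$ entries, and Theorem~\ref{diff}~(iii) gives $\dim W(J_e(\tau))\ge e+1$. By \eqref{dtau}, this space is spanned by the $e+1$ vectors $\omega_0,\dots,\omega_e$. They are therefore linearly independent, which proves (i).

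Under the hypothesis of (ii), Theorem~\ref{diff}~(ii) gives $z=\hat h(\tau)$ for some germ $h\in\A_\tau$ at $J_k(\tau)$. By (i) and the first equation in \eqref{parallel}, we have $\gamma_j(h)=c_j$ for $j\le k$ and $\gamma_j(h)=0$ for $j>k$. The second equation and Lemma~\ref{asym}~(i) then give
\[
  z-z_s\sim c_k(\tau^{-2}\ln2)^kR_k(\tau,s).
\]
Both parts of Theorem~\ref{complexity} apply, and yield the formula for $H(\rest{z}{n})$. For large $s$ the difference $z-z_s$ has the sign of $c_k$, which gives the left- or right-computability of $z$. Finally, Theorem~\ref{complexity}~(ii), applied to $\tau$ and $\{t_s\}$, gives $H(\rest{\tau}{n})\le\tau n+K\tau\log n+O(1)$.\qed
\end{proof}

We now consider all temperatures at once. Since $\A_0\subset\A_\tau$, there is a linear map $\pi_\tau\colon D_0\to D_\tau$ sending $dz$ to $dz$ for every $z$. By \eqref{below} and \eqref{chain},
\begin{equation}\label{kill}
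  \pi_\tau(\omega_j(t))=0\qquad\text{for all $t\in(0,\tau)$ and $j\in\N$.}
\end{equation}
Thus $\pi_\tau$ removes the contribution of every temperature below $\tau$.

\begin{theorem}[independence theorem]\label{schanuel}
The vectors $\omega_j(t)$, for $t\in(0,1)$ and $j\in\N$, are linearly independent in $D_0$. Consequently, for all distinct $T_1,\dots,T_m\in(0,1)$ and all $k\in\N$, the tuple $(J_k(T_1),\dots,J_k(T_m))$ has an $\A_0$-independent subtuple of length $m(k+1)$. In particular, \eqref{trdeg} holds.
\end{theorem}

\begin{proof}
Suppose that a nontrivial finite linear combination of the $\omega_j(t)$ vanishes. Let $\tau$ be the largest temperature occurring with a nonzero coefficient. By \eqref{kill}, applying $\pi_\tau$ gives a nontrivial linear dependence among the $\omega_j(\tau)$ in $D_\tau$. This contradicts Theorem~\ref{onetemp}~(i).

For $a=(J_k(T_1),\dots,J_k(T_m))$, the space $W(a)$ contains the $m(k+1)$ vectors $\omega_j(T_i)$ with $j\le k$. Hence some $m(k+1)$ entries of $a$ have linearly independent differentials, and Theorem~\ref{diff}~(i) applies.\qed
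\end{proof}

If the $T_i$ are computable, then \eqref{trdeg} is an equality. In particular, the reals $\Theta^{(j)}(t)$, for $j\in\N$ and computable $t\in(0,1)$, are algebraically independent over $\Rc$.

\section{Fixed Point Theorems on Partial Randomness by Analytic Equations}\label{fixed}

The following two theorems are our extensions of Theorem~\ref{tadaki}. They hold for every optimal prefix-free machine $V$. Throughout this section, relations and differentials refer to $\A_0$.

\begin{definition}
A real $T\in(0,1)$ \textit{satisfies a nontrivial equation of order $k$} if there is a function $f(t,y_0,\dots,y_k)$, computable analytic at $J_k(T)$, such that $f(J_k(T))=0$ and $f(T,\cdot)$ is not identically zero near $(\Theta(T),\dots,\Theta^{(k)}(T))$.\qed
\end{definition}

\begin{theorem}[fixed point theorem for one temperature]\label{main1}
Suppose that $T\in(0,1)$ satisfies a nontrivial equation $f=0$ of order $k$, and let $j$ be the least order of a nontrivial equation satisfied by $T$. Then
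\[
  H(\rest{T}{n})=Tn+jT\log n+O(1).
\]
In particular, $T$ is a fixed point on partial randomness. The real $T$ is left-computable or right-computable. If $\partial f/\partial y_k$ is nonzero at $J_k(T)$, then $j=k$.
\end{theorem}

\begin{theorem}[fixed point theorem for several temperatures]\label{main2}
Let $T_1,\dots,T_m\in(0,1)$, let $k\in\N$, and put $a=(J_k(T_1),\dots,J_k(T_m))$. Let $f_1,\dots,f_e$ be computable analytic at $a$, and suppose that $(T_1,\dots,T_m)$ is an isolated real solution of the system
\begin{equation}\label{system}
  f_p\bigl(J_k(t_1),\dots,J_k(t_m)\bigr)=0\qquad(1\le p\le e).
\end{equation}
\begin{enumerate}
\item Let $z=h(a)$, where $h$ is computable analytic at $a$; for instance, $z=T_i$. If $z$ is not computable, then there are $\tau\in\{T_1,\dots,T_m\}$ and $j\le k$ such that
\[
  H(\rest{z}{n})=\tau n+j\tau\log n+O(1),
\]
and $z$ is left-computable or right-computable.
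\item Suppose that no $T_i$ is computable, and let $\tau$ be the least of the compression rates of $T_1,\dots,T_m$. Then $\tau\in\{T_1,\dots,T_m\}$, and $H(\rest{\tau}{n})=\tau n+j\tau\log n+O(1)$ for some $j\le k$. In particular, one of the $T_i$ is a fixed point on partial randomness.
\end{enumerate}
\end{theorem}

\begin{proof}[of Theorem~\ref{main1}]
First, $T$ is not computable. Otherwise $f(T,\cdot)$ would be a nonzero relation of $(\Theta(T),\dots,\Theta^{(k)}(T))$. We would also have $dT=0$, so the differentials of these reals would be $\omega_0(T),\dots,\omega_k(T)$. They are linearly independent by Theorem~\ref{schanuel}, contrary to Theorem~\ref{diff}~(i). Hence $dT\ne0$.

Since $f$ is a nonzero relation of $J_k(T)$, we have $\dim W(J_k(T))\le k+1$. So $\omega_0(T),\dots,\omega_k(T)$ form a basis of this space, and
\begin{equation}\label{dT}
  dT=\sum_{i\le l}c_i\,\omega_i(T)\qquad\text{with $l\le k$ and $c_l\ne0$.}
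\end{equation}
We apply $\pi_T$ and Theorem~\ref{onetemp}~(ii), with $z=\tau=T$. This shows that $H(\rest{T}{n})=Tn+lT\log n+O(1)$, and that $T$ is left-computable or right-computable.

By Theorem~\ref{schanuel}, the index $l$ in \eqref{dT} does not depend on the equation used. Hence $l\le j$. Conversely, \eqref{dT} shows that $d(\Theta^{(l)}(T))$ lies in the span of $dT$ and the $d(\Theta^{(i)}(T))$ with $i<l$. By Theorem~\ref{diff}~(ii), $T$ satisfies an equation $y_l-h(t,y_0,\dots,y_{l-1})=0$ with $h\in\A_0$, and this equation is nontrivial. Thus $l=j$.

Finally, substitute \eqref{dT} into \eqref{dh} for $f$. If $l<k$, the coefficient of $\omega_k(T)$ shows that $\partial f/\partial y_k$ vanishes at $J_k(T)$. This proves the last assertion.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{main2}]
If some of the $T_i$ coincide, we identify the corresponding variables, and the solution remains isolated. So we may assume that the $T_i$ are distinct. Put $\mathbf{T}=(T_1,\dots,T_m)$.

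We first show that $\dim W(a)=m(k+1)$. Let $F_1,\dots,F_\nu$ be the relations of $a$ given by Theorem~\ref{diff}~(iii), so that $\nu=m(k+2)-\dim W(a)$. Denote their variables by $t_i$ and $y_{ij}$, and put
\[
  G_p(t_1,\dots,t_m)=F_p\bigl(J_k(t_1),\dots,J_k(t_m)\bigr).
\]
As in \eqref{dh}, we have in $D_0$
\[
  0=d(F_p(a))=\sum_{i,j}\frac{\partial F_p}{\partial y_{ij}}(a)\,\omega_j(T_i)+\sum_i\frac{\partial G_p}{\partial t_i}(\mathbf{T})\,dT_i.
\]
Suppose that $\sum_p\lambda_p\nabla G_p(\mathbf{T})=0$ with $\lambda_p\in\R$. By Theorem~\ref{schanuel}, the $y_{ij}$-components of $\sum_p\lambda_p\nabla F_p(a)$ all vanish. Since
\[
  \frac{\partial G_p}{\partial t_i}(\mathbf{T})=\frac{\partial F_p}{\partial t_i}(a)+\sum_j\frac{\partial F_p}{\partial y_{ij}}(a)\,\Theta^{(j+1)}(T_i),
\]
its $t_i$-components vanish too. The vectors $\nabla F_p(a)$ are linearly independent, so all $\lambda_p$ are $0$.

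Hence the vectors $\nabla G_p(\mathbf{T})$ are linearly independent. Thus $\nu\le m$, and the common zeros of the $G_p$ near $\mathbf{T}$ form a manifold of dimension $m-\nu$. By Theorem~\ref{diff}~(iii), all points of this manifold sufficiently near $\mathbf{T}$ solve \eqref{system}. As $\mathbf{T}$ is isolated, $\nu=m$. Therefore $\dim W(a)=m(k+1)$, and by Theorem~\ref{schanuel} the $\omega_j(T_i)$ with $j\le k$ form a basis of $W(a)$.

(i) We have $dz\in W(a)$, and $dz\ne0$ because $z$ is not computable. Expand $dz$ in this basis. Let $\tau$ be the largest $T_i$ occurring with a nonzero coefficient, and let $j$ be the largest index for which $\omega_j(\tau)$ occurs. By \eqref{kill}, the map $\pi_\tau$ removes all other temperatures from the expansion. Theorem~\ref{onetemp}~(ii) now proves (i). It also shows that the compression rate $\tau$ of $z$ is itself a $\tau$-compressible real.

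(ii) By (i), each $T_i$ has a compression rate, and these rates belong to $\{T_1,\dots,T_m\}$. Let $\tau$ be the least of them. By the last observation, the compression rate of the real $\tau$ is at most $\tau$. It is also at least $\tau$, by minimality and because $\tau$ is one of the $T_i$. So it equals $\tau$, and (i) with $z=\tau$ gives the required formula.\qed
\end{proof}

Every order $k$ occurs in Theorem~\ref{main1}, both with left-computable and with right-computable fixed points.

\begin{corollary}
Let $k\in\N$. Every nondegenerate interval in $(0,1)$ contains a left-computable real $T$, and also a right-computable real $T$, which satisfies a nontrivial equation of order $k$ and has $H(\rest{T}{n})=Tn+kT\log n+O(1)$.
\end{corollary}

\begin{proof}
We may take the interval $I$ to be compact. Choose a rational $b>\max_I\abs{\Theta^{(k+1)}}$. Each of the two functions $\Theta^{(k)}(t)\pm bt$ is strictly monotone on $I$, and so takes a rational value at some $T\in I$. By \eqref{dh},
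\[
  dT=-\frac{\omega_k(T)}{\Theta^{(k+1)}(T)\pm b}.
\]
The two choices give coefficients of opposite signs. Apply $\pi_T$ and Theorem~\ref{onetemp}~(ii).\qed
\end{proof}

\begin{example}
Let $0<T_2<T_1<1$, and suppose that $T_1+T_2$ and $\Theta(T_1)-\Theta(T_2)$ are computable. Then $dT_2=-dT_1$ and
\[
  \bigl(\Theta'(T_1)+\Theta'(T_2)\bigr)\,dT_1=\omega_0(T_2)-\omega_0(T_1).
\]
Applying $\pi_{T_1}$ and Theorem~\ref{onetemp}~(ii), we see that $H(\rest{T_1}{n})$ and $H(\rest{T_2}{n})$ both equal $T_1n+O(1)$. Thus $T_1$ is a fixed point and $T_2$ is not. The solution is isolated, since $\Theta$ is strictly increasing. So Theorem~\ref{main2}~(ii) cannot guarantee more than one fixed point.
\end{example}

\begin{remark}
Neither isolation nor the noncomputability of all the $T_i$ can be dropped from Theorem~\ref{main2}~(ii). The equation $t_2=t_1/2$ has solutions whose coordinates both have compression rate $1$. The system $t_1=1/2$, $t_2=\Theta(t_1)$ has a unique solution. Its coordinates have rates $0$ and $1/2$, the latter because $dT_2=\omega_0(1/2)$. Since $\Theta(1/2)<1/2$, neither is a fixed point.
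\end{remark}

\begin{remark}
The proofs of Theorems~\ref{schanuel}, \ref{main1}, and \ref{main2} use only that $\{\ell_r\}$ is a computable sequence of positive integers with $\sum_r2^{-\ell_r}<\infty$ for which Lemma~\ref{stage} holds. These conditions are also met by $\ell_r=\abs{p_r}$, where $p_1,p_2,\dots$ is a recursive enumeration of $\Dom V$ without repetitions. Indeed, the first string $w$ outside $\{V(p_1),\dots,V(p_s)\}$ satisfies $\mu(s)\le H_V(w)\le H(s)+O(1)$. Hence the three theorems hold for $Z(T)=\sum_{p\in\Dom V}2^{-\abs{p}/T}$ as well. The free energy $F=-T\log Z$, the energy $E=T^2Z'/(Z\ln2)$, and the entropy $(E-F)/T$ are computable analytic functions of $(T,Z,Z')$. So the fixed point theorems of \cite{T08,T12} for $Z$ and for these quantities are special cases of this version of Theorem~\ref{main1}.
\end{remark}

\end{document}
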